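\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newenvironment{Proof}
{\begin{trivlist}\item[]{{\sc Proof.}}}{\hfill{$\square$}\noindent\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{A cube-root law for the roll-call model with abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a roll-call on a simple game, with a uniformly random calling order, every anonymous distribution of the votes gives the same pivot probabilities, namely the Shapley-Shubik index. Kurz showed by small examples that this fails for three levels of approval and for non-monotonic rules. We determine the size of the failure. Give each of the $n$ players the anonymous distribution that maximizes her influence, and call the sum of these maxima the \emph{spread} of the game. Simple games have spread $1$. For surjective, monotonic, output-rough games with three input levels, the spread is at most $500\,n^{1/3}$. This order is attained: there is a monotonic yes/no rule with $\Omega(n^{1/3})$ disjoint groups, each of which contains the pivot with probability at least $0.99$ at a suitable abstention rate. For fixed $j\ge4$ input levels the largest spread in the same class is $n^{1-1/(j-2)}$, and for arbitrary non-constant games with fixed $j\ge2$ it is $n^{1-1/j}$, both up to logarithmic factors.
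\end{abstract}

\section{Introduction}
\label{sec_introduction}

Suppose that a city council decides on a building project by roll-call, and that a newspaper wants to report which parties matter. It proposes to compute, for each party, the probability that the vote which settles the question is cast by one of its members. If councillors can only say yes or no, the newspaper need not know how popular the project is. As long as all councillors are modeled alike, the answer depends on the voting rule alone. Now allow abstentions. The answer may then depend on the assumed abstention rate, and every party will argue for the rate that suits it. How many of them can claim to hold nearly all of the power?

The statement about yes/no votes has a long history. Shapley and Shubik \cite{ss} described their index by a roll-call in which all players vote alike. The extension to independent, identically distributed votes was observed in \cite{mann} and proved in \cite{fm96}. Hu \cite{hu} and Kurz \cite{kurz} showed that it suffices for the distribution to be \emph{anonymous}, i.e., invariant under permuting the players. Kurz and Napel \cite{kn} proved that this condition is also necessary.

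Roll-calls with abstention go back to \cite{fm97}, and those with $j$ input and $k$ output levels to \cite{freixas}. Kurz \cite{kurz} defined an influence measure for arbitrary $(j,k)$ games by counting the outcomes that a vote rules out. His examples with two and three players show that it depends on the distribution if there is a third input level or if monotonicity is dropped. For $j\ge3$ this dependence is also discussed in \cite[Section 2.3]{kmt}, and a conditional index for games with abstention is studied in \cite{fp}. We are not aware of earlier work that determines its extent in large committees.

We measure the dependence by the \emph{spread}, which is the sum over all players of the largest influence that an anonymous distribution can give them. It lies between $1$ and $n$, and the theorem of Hu and Kurz says that it equals $1$ for simple games. The table lists the largest possible spread for fixed $j$. Here \emph{regular} abbreviates surjective, monotonic, and output-rough, which includes all non-constant monotonic games with two outcomes.
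\begin{center}
\begin{tabular}{llll}
\hline
games & lower bound & upper bound & \\
\hline
simple games & $1$ & $1$ & \cite{hu,kurz}\\
regular, $j=3$ & $\Omega(n^{1/3})$ & $500\,n^{1/3}$ & Theorem~\ref{thm_main}\\
regular, $j\ge4$ & $\Omega(n^{1-1/(j-2)})$ & $n^{1-1/(j-2)}(\log n)^{O(1)}$ & Theorem~\ref{thm_levels}\\
non-constant, $j\ge2$ & $\Omega(n^{1-1/j})$ & $O((n\log n)^{1-1/j})$ & Theorem~\ref{thm_arbitrary}\\
\hline
\end{tabular}
\end{center}
The upper bounds hold for all anonymous distributions and do not depend on the number of outcomes. The lower bounds use only two outcomes and independent, identically distributed votes.

The case $j=3$ rests on a new inequality for the classical index. If every player picks her favorite from a nested family of simple games, then the resulting Shapley-Shubik indices add up to $O(n^{1/3})$. A weighted game with a variable quota, as studied in \cite{zick}, is an example of such a family.

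Several of our tools are borrowed. Random calling times go back to Owen \cite{owen}, and roll-call indices are written as Shapley values of auxiliary games in \cite{kmt}. Lemma~\ref{lemma_gauss} is a variant of the level-one inequality of Talagrand \cite{talagrand}, which we combine with standard dyadic chaining. Inequality~(\ref{eq_potential}) is a truncated form of the potential formula of Hart and Mas-Colell \cite{hm}.

Section~\ref{sec_preliminaries} fixes the notation, and Section~\ref{sec_nested} treats nested simple games. The cube-root law is proved in Section~\ref{sec_main}. We turn to more input levels in Section~\ref{sec_levels} and to arbitrary games in Section~\ref{sec_arbitrary}. Open questions are collected in Section~\ref{sec_conclusion}.

\section{Preliminaries}
\label{sec_preliminaries}

Let $N=\{1,\dots,n\}$ and $J=\{1,\dots,j\}$. For $j=3$ we read $1,2,3$ as no, abstention, and yes.

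\begin{Definition}
A \emph{$(j,k)$ game} is a mapping $v\colon J^n\to\{1,\dots,k\}$. It is \emph{monotonic} if it is non-decreasing in each vote. Given the votes of some of the players, an outcome is \emph{possible} if it results from some completion of these votes. The game is \emph{output-rough} if the possible outcomes always form an interval of integers. It is \emph{regular} if $k\ge2$ and it is surjective, monotonic, and output-rough.
\end{Definition}

In a roll-call, a vote vector $a$ is drawn from a distribution $p$ on $J^n$. The votes are then announced in a uniformly random order that is independent of $a$.

\begin{Definition}
For a non-constant game $v$, let $\varphi_i^p(v)$ be the expected number of outcomes that cease to be possible when player $i$ votes, divided by $|\operatorname{im}(v)|-1$. The \emph{spread} of $v$ is
$$
\Lambda(v)=\sum_{i\in N}\ \max_{p\text{ anonymous}}\varphi_i^p(v).
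$$
\end{Definition}

The measure $\varphi^p$ is the one from \cite{kurz}, and its entries sum to $1$. For $k=2$ exactly one player, the \emph{pivot}, rules out an outcome, and $\varphi_i^p(v)$ is the probability that this is player $i$.

The spread is the least $C$ for which some probability vector $\psi$, chosen without knowing $p$, satisfies $\varphi_i^p(v)\le C\psi_i$ for all $i$ and all anonymous $p$. Moreover, if each of $K$ disjoint groups has total influence at least $\eta$ under some anonymous distribution, then $\Lambda(v)\ge K\eta$.

\begin{Example}
Let $n=2$ and $j=3$, and accept a proposal iff $a_1=3$ or $a=(2,3)$. Player~$2$ is the pivot iff she is called second and player~$1$ abstains. So $\varphi_2^p=\frac12\Pr[a_1=2]$, and the spread is $1+\frac12$.
\end{Example}

The \emph{type} of a vote vector is $\tau=(n_1,\dots,n_j)$, where $n_c$ is the number of votes equal to $c$. Every anonymous distribution is a mixture of uniform distributions on single types. Hence it suffices to maximize over these, and we write $\varphi_i^\tau$ for the corresponding measure.

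Let $f\colon J^n\to\{0,1\}$ be monotonic. During a roll-call, evaluate $f$ with all votes that have not yet been announced set to $1$. Let $\lambda_i^\tau(f)$ be the probability that this value jumps when player $i$ votes, and put
$$
L_j(n)=\max_f\sum_{i\in N}\max_\tau\lambda_i^\tau(f).
$$

\begin{Lemma}
\label{lemma_reduction}
Every regular $(j,k)$ game $v$ satisfies $\Lambda(v)\le 2L_j(n)$.
\end{Lemma}
\begin{Proof}
The possible outcomes form the interval whose ends are obtained by setting all missing votes to $1$ and to $j$, respectively. For $1\le r<k$ let $f_r$ be the indicator of $v>r$, and let $f_r^*(a)=1-f_r(j+1-a_1,\dots,j+1-a_n)$, which is monotonic as well. With $\tau^*=(n_j,\dots,n_1)$, adding the movements of the two ends gives
$$
\varphi_i^\tau(v)=\frac1{k-1}\sum_{r=1}^{k-1}\left(\lambda_i^\tau(f_r)+\lambda_i^{\tau^*}(f_r^*)\right).
$$
Now maximize each term separately and sum over $i$.
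\end{Proof}

Votes equal to $1$ cause no jump, so we may skip them. Let $m=n-n_1$, and let $b_1,\dots,b_m$ be a uniformly random arrangement of the remaining votes. Let $\sigma$ be an independent uniformly random order of $N$. Denote by $\omega_s$ the vector in which $\sigma_1,\dots,\sigma_s$ vote $b_1,\dots,b_s$ and all other players vote $1$. Then
\begin{equation}
\label{eq_skip}
\lambda_i^\tau(f)=\frac1n\sum_{s=1}^m\E\left[f(\omega_s)-f(\omega_{s-1})\mid\sigma_s=i\right].
\end{equation}

\section{The Shapley-Shubik index of nested simple games}
\label{sec_nested}

In this section a \emph{simple game} is a monotonic mapping $u\colon 2^N\to\{0,1\}$, where we allow the two constant mappings. Its Shapley-Shubik index is $\Sh_i(u)=\E[u(S\cup\{i\})-u(S)]$, where $S$ is the set of predecessors of $i$ in a uniformly random order. A family of simple games is \emph{nested} if any two of its members are comparable pointwise. Let $\Gamma(n)$ be the maximum of $\sum_{i\in N}\Sh_i(u_i)$ over all nested families $u_1,\dots,u_n$, and let $\Gamma(0)=0$.

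We generate the random order by independent standard normal calling times $t_1,\dots,t_n$. Put
$$
T_u(t)=\inf\left\{\theta\,:\,u(\{l:t_l\le\theta\})=1\right\}\in[-\infty,\infty],
$$
so that $\Sh_i(u)=\Pr[T_u=t_i]$. Let $\overline T_u$ be $T_u$ truncated to $[-2,2]$. This function is non-decreasing in each coordinate and $1$-Lipschitz for the maximum norm. Define
$$
\psi_i(u)=\Pr[T_u=t_i\in(-2,2)]=\E\left[\partial_i\overline T_u\right],\qquad \psi_A(u)=\sum_{i\in A}\psi_i(u).
$$

\begin{Lemma}
\label{lemma_gauss}
Let $u\ge u'$ be simple games and $\delta=\E[\overline T_{u'}-\overline T_u]$. For each non-empty $A\subseteq N$ and each $x>0$ we have
$$
|\psi_A(u)-\psi_A(u')|\le x\,\delta\sqrt{|A|}+\sqrt2\,e^{-x^2/4}.
$$
\end{Lemma}
\begin{Proof}
Let $w$ be the characteristic vector of $A$ divided by $\sqrt{|A|}$. Write $t=t'+Zw$ with $t'$ orthogonal to $w$. Then $Z$ is standard normal and independent of $t'$. We denote its density by $\gamma$ and set
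$$
H(z)=\sqrt{|A|}\cdot\E\left[(\overline T_{u'}-\overline T_u)(t'+zw)\right]\ge0.
$$
The function $H$ is a difference of two non-decreasing $1$-Lipschitz functions, so $|H'|\le1$ almost everywhere. Moreover,
$$
\int H\gamma=\delta\sqrt{|A|}\qquad\text{and}\qquad\int H'\gamma=\psi_A(u')-\psi_A(u).
$$
Split $\gamma=(\gamma-\gamma(x))^++\min\{\gamma,\gamma(x)\}$ in the last integral. Integration by parts turns the first part into $\int_{-x}^xzH(z)\gamma(z)\,dz$, whose absolute value is at most $x\delta\sqrt{|A|}$. The absolute value of the second part is at most $\int\sqrt{\gamma(z)\gamma(x)}\,dz=\sqrt2\,e^{-x^2/4}$.
\end{Proof}

\begin{Lemma}
\label{lemma_central}
If $u_1,\dots,u_n$ are nested, then $\sum_i\psi_i(u_i)\le49\,n^{1/3}$.
\end{Lemma}
\begin{Proof}
Relabel the players so that $u_1\ge\dots\ge u_n$. Choose $M=2^L$ with $n^{2/3}/2<M\le n^{2/3}$, and put $K=\lceil n/M\rceil\le3n^{1/3}$. For $0\le l\le L$ cut $N$ into consecutive blocks of length $M2^{-l}$, the last of which may be shorter. Let $B_l$ be the sum of $\psi_A(u_{\min A})$ over these blocks $A$. Then $B_0\le K$, and $B_L$ is the sum to be bounded.

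In passing from $B_{l-1}$ to $B_l$, the game changes only for the right half $A$ of each block $P$ of level $l-1$. It changes from $u_{\min P}$ to $u_{\min A}$. There are at most $2^{l-1}K$ right halves. The index ranges $[\min P,\min A]$ are disjoint, so the corresponding numbers $\delta$ add up to at most $4$. Lemma~\ref{lemma_gauss} with $x=\sqrt{4l\ln4}\le2.36\sqrt l$ gives
$$
B_l-B_{l-1}\le 4\cdot2.36\,\sqrt{l\,2^{-l}M}+2^{l-1}K\sqrt2\cdot4^{-l}.
$$
By the Cauchy-Schwarz inequality,
$$
\sum_{l\ge1}\sqrt l\,2^{-l/2}\le\Big(\sum_{l\ge1}2^{-l/2}\Big)^{1/2}\Big(\sum_{l\ge1}l\,2^{-l/2}\Big)^{1/2}<4.47.
$$
Thus $B_L\le2K+43\sqrt M\le49\,n^{1/3}$.
\end{Proof}

\begin{Theorem}
\label{thm_nested}
We have $\Gamma(n)\le125\,n^{1/3}$ for all $n$.
\end{Theorem}
\begin{Proof}
It remains to account for pivots whose calling time lies outside $[-2,2]$. Condition on $B=\{l:t_l<-2\}$. The order within $B$ is uniform, and the games $R\mapsto u_i(R)$ on the subsets $R$ of $B$ are nested. Hence
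$$
\sum_i\Pr[T_{u_i}=t_i<-2\mid B]\le\Gamma(|B|).
$$
The same argument applies to $B'=\{l:t_l>2\}$ and the games $R\mapsto u_i(R\cup(N\setminus B'))$ on $B'$. Both $B$ and $B'$ have expected size less than $0.027\,n$.

Let $C$ be the maximum of $\Gamma(m)/m^{1/3}$ over $1\le m\le n$. Apply the above to $m\le n$ players. Lemma~\ref{lemma_central} and Jensen's inequality yield
$$
\Gamma(m)\le49\,m^{1/3}+2C(0.027\,m)^{1/3}=(49+0.6\,C)\,m^{1/3}.
$$
So $C\le49+0.6\,C$, and therefore $C\le125$.
\end{Proof}

We will see in the next section that the order $n^{1/3}$ is best possible.

\section{The main result}
\label{sec_main}

Let $j=3$ and fix a monotonic $f\colon J^n\to\{0,1\}$. Types form a two-dimensional family and are not totally ordered. Nevertheless, we will dominate all $\lambda_i^\tau(f)$ by the indices in two random nested families.

The arrangement $b_1,\dots,b_m$ defines a lattice path $P$ from $(0,0)$ to $(n_2,n_3)$, with a step to the right for a vote $2$ and a step up for a vote $3$. This path is uniformly distributed. For $z+y<n$ let $\omega$ be a uniformly random vote vector of the players in $N\setminus\{i\}$ with exactly $z$ votes $2$ and $y$ votes $3$. Write $(c,\omega)$ for its extension by the vote $c$ of player $i$, and put
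$$
\alpha_i(z,y)=\E[f(2,\omega)-f(1,\omega)],\qquad\beta_i(z,y)=\E[f(3,\omega)-f(2,\omega)].
$$
Equation~(\ref{eq_skip}) becomes $\lambda_i^\tau(f)=\E\,W_i(P)$, where
$$
W_i(P)=\frac1n\sum_{\text{right steps}}\alpha_i(z,y)+\frac1n\sum_{\text{up steps}}\big(\alpha_i(z,y)+\beta_i(z,y)\big)
$$
and $(z,y)$ is the starting point of the step.

The \emph{profile} of $P$ maps each $y\in\{0,\dots,n_3\}$ to the largest $z$ with $(z,y)\in P$. An \emph{extension} of the profile is a non-decreasing function $\zeta\colon\{0,\dots,n\}\to\{0,\dots,n\}$ that agrees with it on its domain.

\begin{Lemma}
\label{lemma_tree}
For any types $\tau_1,\dots,\tau_n$, the corresponding uniform paths $P_1,\dots,P_n$ can be coupled so that their profiles have pairwise comparable extensions.
\end{Lemma}
\begin{Proof}
Let each point $(z,y)\ne(0,0)$ independently choose a predecessor. It is $(z-1,y)$ with probability $z/(z+y)$, and $(z,y-1)$ otherwise. Following the predecessors from any point gives a uniform path, since this amounts to reading a random arrangement backwards. Two such paths that share a point agree up to that point.

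Suppose that two profiles satisfy $\zeta(y)<\zeta'(y)$ and are both defined at $y+1$. The second path contains $(\zeta'(y),y+1)$, so the first one does not. Hence $\zeta(y+1)<\zeta'(y)\le\zeta'(y+1)$. It follows that any two profiles are comparable on their common domain.

We extend the profiles in order of decreasing domain. Along the way we maintain a chain of functions, which initially consists of the constant $n$. Let $\zeta$ be the next profile and $D$ its domain. On $D$, it is comparable with every member of the chain. Let $\xi$ be the least member with $\xi\ge\zeta$ on $D$, and extend $\zeta$ by the values of $\xi$. The extension is non-decreasing, is at most $\xi$, and is at least every member below $\xi$. So it can be added to the chain.
\end{Proof}

Let $\rho$ be an order of $N$, let $Y_y$ be the set of its first $y$ players, and let $\zeta\colon\{0,\dots,n\}\to\{0,\dots,n\}$ be non-decreasing. We assign two vote vectors to each coalition $S$. In both, the players not mentioned vote $1$.
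\begin{itemize}
\item In $a(S)$, the members of $S$ vote $3$. The first $\zeta(|S|)$ players of $N\setminus S$ in the order $\rho$, or all of them if there are fewer, vote $2$.
\item In $a'(S)$, the members of $Y_y$ vote $3$ and those of $S\setminus Y_y$ vote $2$. Here $y=y(S)$ is the least integer $y\ge0$ with $|S\setminus Y_y|\le\zeta(y)$.
\end{itemize}
Both vectors are non-decreasing in $S$. Hence $u_{\rho,\zeta}(S)=f(a(S))$ and $u'_{\rho,\zeta}(S)=f(a'(S))$ are simple games. The first is non-decreasing in $\zeta$, and the second is non-increasing in $\zeta$.

\begin{Lemma}
\label{lemma_two_games}
If $\zeta$ extends the profile of $P$ and $\rho$ is uniformly random, then
$$
W_i(P)\le\E\left[\Sh_i(u_{\rho,\zeta})+\Sh_i(u'_{\rho,\zeta})\right].
$$
\end{Lemma}
\begin{Proof}
Let $S$ be the set of predecessors of $i$ in a uniformly random order that is independent of $\rho$. All marginal contributions are non-negative, so we may restrict attention to disjoint events of our choice.

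We start with $u_{\rho,\zeta}$. Consider an up step from $(z,y)$, so that $z=\zeta(y)$, and condition on $|S|=y$. This event has probability $1/n$. Let $\omega$ assign the vote $3$ to $S$, the vote $2$ to the first $z$ players of $N\setminus(S\cup\{i\})$ in the order $\rho$, and the vote $1$ to the rest of $N\setminus\{i\}$. Then $\omega$ is distributed as in the definition of $\alpha_i(z,y)$, and $a(S\cup\{i\})\ge(3,\omega)$.

Independently of $\omega$, player $i$ is among the first $z$ players of $N\setminus S$ with probability $z/(n-y)$. In that case $a(S)\le(2,\omega)$, and otherwise $a(S)=(1,\omega)$. Different up steps have different $y$, so
\begin{equation}
\label{eq_first_game}
\E\,\Sh_i(u_{\rho,\zeta})\ge\frac1n\sum_{\text{up steps}}\left(\beta_i(z,y)+\Big(1-\frac z{n-y}\Big)\alpha_i(z,y)\right).
\end{equation}

We turn to $u'_{\rho,\zeta}$. With a step starting at $(z,y)$ we associate the event that
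$$
i\notin Y_y,\qquad|S\setminus Y_y|=z,\qquad\text{and, if it is an up step,}\quad\rho_{y+1}\in S.
$$
These events are disjoint. Indeed, suppose that the events of a step from $(z,y)$ and of a later step from $(z',y')$ both occur. Then $z\le z'=|S\setminus Y_{y'}|\le z$. So $y'>y$ and the earlier step is an up step. But then $\rho_{y+1}\in S$ gives $|S\setminus Y_{y'}|<z$, a contradiction.

The first two conditions hold with probability $\frac{n-y}n\cdot\frac1{n-y}=\frac1n$. Given these, let $\omega$ assign the vote $3$ to $Y_y$, the vote $2$ to $S\setminus Y_y$, and the vote $1$ to the rest of $N\setminus\{i\}$. Again $\omega$ is distributed as in the definition of $\alpha_i(z,y)$. Independently of $\omega$, we have $\rho_{y+1}\in S$ with probability $z/(n-y)$.

Since $z\le\zeta(y)$, we have $y(S)\le y$, and so $a'(S)\le(1,\omega)$. For all $y''<y$ we have $|(S\cup\{i\})\setminus Y_{y''}|\ge z+1>\zeta(y'')$. Hence $y(S\cup\{i\})\ge y$ and $a'(S\cup\{i\})\ge(2,\omega)$. Therefore
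\begin{equation}
\label{eq_second_game}
\E\,\Sh_i(u'_{\rho,\zeta})\ge\frac1n\sum_{\text{right steps}}\alpha_i(z,y)+\frac1n\sum_{\text{up steps}}\frac z{n-y}\,\alpha_i(z,y).
\end{equation}
The right-hand sides of (\ref{eq_first_game}) and (\ref{eq_second_game}) add up to $W_i(P)$.
\end{Proof}

For the lower bound we use a rule that offers several routes to acceptance. Each route needs enough non-opposition within one group and enough support overall.

\begin{Lemma}
\label{lemma_construction}
Let $1\le K\le n$, and let $A_1,\dots,A_K$ be disjoint groups of $m=\lfloor n/K\rfloor$ players each. There are a regular $(3,2)$ game and numbers $q_1,\dots,q_K\in(0,\frac12)$ with the following property. If the players independently vote $1,2,3$ with probabilities $q_r,1-2q_r,q_r$, then the pivot lies in $A_r$ with probability at least $1-6\exp(-m/(800K^2))$.
\end{Lemma}
\begin{Proof}
Put
$$
x_r=\frac{K+r}{5K},\qquad y_r=\frac{2K-r}{10K},\qquad g=\frac1{40K},
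$$
so that $x_{r+1}-x_r=8g$ and $y_{r-1}-y_r=4g$. \emph{Clause $r$} requires that at least $x_rm$ members of $A_r$ vote $2$ or $3$, and that at least $y_rn$ players vote $3$. The proposal is accepted iff one of the clauses $1,\dots,K$ holds. This game is monotonic and non-constant.

Fix $r$. Let $\kappa=(y_r+2g)/x_r<1$ and $q_r=\kappa/(1+\kappa)$. We call the players at independent uniform times in $[0,1-q_r]$. By time $\theta\le\frac12$, each player independently has announced a vote $2$ or $3$ with probability $\theta$, and a vote $3$ with probability $\kappa\theta$. The times $\theta_\pm=x_r\pm g$ are less than $\frac12$, and they satisfy $\kappa\theta_-\ge y_r+g$ and $\kappa\theta_+\le y_{r-1}-g$. Consider the following events.
\begin{itemize}
\item At least $y_rn$ votes $3$ are announced by time $\theta_-$.
\item Fewer than $y_{r-1}n$ votes $3$ are announced by time $\theta_+$.
\item Fewer than $x_rm$ members of $A_r$ announce $2$ or $3$ by time $\theta_-$.
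\item At least $x_rm$ members of $A_r$ announce $2$ or $3$ by time $\theta_+$.
\item For each $l>r$, fewer than $x_lm$ members of $A_l$ announce $2$ or $3$ by time $\theta_+$.
\end{itemize}
Let $\eta=e^{-2mg^2}=\exp(-m/(800K^2))$. We may assume $\eta\le\frac12$. By Hoeffding's inequality \cite{hoeffding}, each of the first four events fails with probability at most $\eta$. Since $x_l-\theta_+\ge(l-r)g$, the last one fails with probability at most $\sum_{l>r}\eta^{(l-r)^2}\le2\eta$.

If all five events occur, then the votes announced by time $\theta_+$ satisfy no clause other than $r$. Clause $r$ is completed between $\theta_-$ and $\theta_+$ by a member of $A_r$, who is thus the pivot.
\end{Proof}

Together these lemmas give our main result.

\begin{Theorem}
\label{thm_main}
\begin{enumerate}
\item[(a)] Every regular $(3,k)$ game $v$ on $n$ players satisfies $\Lambda(v)\le500\,n^{1/3}$.
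\item[(b)] Let $0<\varepsilon<1$. For every $n$ there is a regular $(3,2)$ game on $n$ players with
$$
K=\left\lfloor\left(\frac n{1600\ln(6/\varepsilon)}\right)^{1/3}\right\rfloor
$$
disjoint groups such that each group contains the pivot with probability at least $1-\varepsilon$ for some independent, identically distributed votes in which yes and no are equally likely.
\end{enumerate}
In particular, the largest spread of a regular game with three input levels is $\Theta(n^{1/3})$.
\end{Theorem}
\begin{Proof}
Fix a monotonic $f$, and let $\tau_i$ maximize $\lambda_i^\tau(f)$. Take the paths $P_i$ and extensions $\zeta_i$ from Lemma~\ref{lemma_tree}, and an independent uniformly random order $\rho$. For every realization, both $(u_{\rho,\zeta_i})_{i\in N}$ and $(u'_{\rho,\zeta_i})_{i\in N}$ are nested. Lemma~\ref{lemma_two_games} gives
$$
\sum_i\lambda_i^{\tau_i}(f)=\E\sum_iW_i(P_i)\le2\,\Gamma(n).
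$$
So $\Lambda(v)\le4\,\Gamma(n)$ by Lemma~\ref{lemma_reduction}, and (a) follows from Theorem~\ref{thm_nested}. Part (b) is void for $K=0$. For $K\ge1$ it follows from Lemma~\ref{lemma_construction} and $m\ge n/(2K)$.
\end{Proof}

The inequality $\Lambda(v)\le4\,\Gamma(n)$ also shows that $\Gamma(n)=\Theta(n^{1/3})$.

Part (b) rules out even an approximate version of the theorem of Hu and Kurz for games with abstention. Any normalized, non-negative power index that depends on the rule alone gives one of the $K$ groups a share of at most $1/K$. Yet that group is almost always pivotal at a suitable abstention rate. Part (a) shows that, up to a constant factor, correlated anonymous votes cannot produce a larger ratio in the worst case.

\section{More than three input levels}
\label{sec_levels}

Fix $j\ge4$ and put $d=j-2$. Constants may depend on $j$, and $\tilde O$ hides a factor $(\log n)^{O(1)}$. We assume throughout that $n$ is large.

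Fix a monotonic $f\colon J^n\to\{0,1\}$. For $X\subseteq N$ and $h=(h_3,\dots,h_j)\in\{0,\dots,n\}^d$, put the members of $X$ in a uniformly random order. Let the $r$th member vote $\max(\{2\}\cup\{c:h_c\ge r\})$, and let the players outside $X$ vote $1$. Denote the expected value of $f$ by $g_h(X)$. For $1\le s<n$, let $F(s,h)$ be the mean of $g_h$ over all $s$-sets, and let $F_i(s,h)$ be its mean over the $s$-sets avoiding $i$. Both $F$ and $F_i$ are non-decreasing in $s$ and in $h$.

The \emph{history} of an arrangement $b_1,\dots,b_m$ is given by $h_c(s)=|\{r\le s:b_r\ge c\}|$. It is \emph{good} if
$$
\sum_{s\,:\,h_c(s)=r}\frac1s\le\frac{1+3\ln n}r\qquad\text{for all }3\le c\le j\text{ and }r\ge1.
$$
With a history we associate the number
$$
V_i=\sum_{s=1}^{m-1}\frac{F(s,h(s))-F_i(s,h(s))}s.
$$

\begin{Lemma}
\label{lemma_history}
For each player $i$ and each type $\tau$ there is a good history with $\lambda_i^\tau(f)\le V_i+O(1/n)$.
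\end{Lemma}
\begin{Proof}
Let $X_s=\{\sigma_1,\dots,\sigma_s\}$. As the arrangement is exchangeable, the $s$th summand of (\ref{eq_skip}) equals
$$
\E[f(\omega_s)\mid i\in X_s]-\E[f(\omega_{s-1})\mid i\notin X_{s-1}].
$$
For $1\le s<m$ we have
$$
\E[f(\omega_s)\mid i\in X_s]-\E[f(\omega_s)\mid i\notin X_s]=\frac ns\,\E\left[F(s,h(s))-F_i(s,h(s))\right].
$$
Regrouping the terms gives
\begin{equation}
\label{eq_potential}
\lambda_i^\tau(f)\le\frac1n+\E\,V_i.
\end{equation}

Read backwards, $h_c$ is a Markov chain that leaves the state $r$ at time $s$ with probability $r/s\le1$. To violate the condition for $(c,r)$, it must remain in $r$ during a run of steps whose leaving probabilities add up to more than $3\ln n$. Given the time at which it enters $r$, this has probability at most $n^{-3}$. So the history is good with probability at least $1-dn^{-2}$. Since $|V_i|\le1+\ln n$, the claim follows from (\ref{eq_potential}).
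\end{Proof}

For $l\ge0$, partition $\{0,\dots,n\}$ into $\{0\}$ and the intervals on which $\lfloor2^l\ln r\rfloor$ is constant. A \emph{cell of level $l$} is a product of $d$ such intervals. Each cell is the union of at most $2^d$ cells of the next level. Let $Q^-$ and $Q^+$ be the least and the greatest point of a cell $Q$, and put $\osc_G(s,Q)=G(s,Q^+)-G(s,Q^-)$.

\begin{Lemma}
\label{lemma_osc}
Let $G(s,h)\in[0,1]$ be non-decreasing in $s$ and $h$.
\begin{enumerate}
\item[(a)] For each $s$, the sum of $\osc_G(s,Q)$ over the cells of level $l$ is $\tilde O(2^{l(d-1)})$.
\item[(b)] For a good history, let $Q(s)$ be the cell of level $l$ that contains $h(s)$. Then $\sum_{s<m}\osc_G(s,Q(s))/s=\tilde O(2^{-l})$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
There are $R\le2+2^l\ln n$ intervals. The cells fall into at most $dR^{d-1}$ diagonals in direction $(1,\dots,1)$. Along each diagonal the oscillations add up to at most $1$. This proves (a).

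For (b) we may assume that $G$ takes only the values $0$ and $1$, since $G$ is an average of the indicators of its level sets. Let $s_1\le s_2$ be the first and the last time with oscillation $1$, if there are any. Then $G(s_1,Q(s_1)^+)=1$ and $G(s_2,Q(s_2)^-)=0$. So some coordinate $c$ of $Q(s_2)^-$ is smaller than that of $Q(s_1)^+$.

As $h_c$ is non-decreasing, it stays in a single interval $[r_1,r_2]$ with $1\le r_1<r_2$ from time $s_1$ to time $s_2$. We have $\sum_{r=r_1}^{r_2}1/r\le3\ln(r_2/r_1)\le3\cdot2^{-l}$. Since the history is good, $\sum_{s=s_1}^{s_2}1/s\le3\cdot2^{-l}(1+3\ln n)$.
\end{Proof}

\begin{Lemma}
\label{lemma_slice}
Let $1\le s<n$ and $\xi_s=1-s/n$. Let $g$ map the $s$-subsets of $N$ to $[0,1]$, with mean $\mu$, and with mean $\mu_i$ over the sets avoiding $i$. For each $A\subseteq N$,
$$
\sum_{i\in A}(\mu-\mu_i)\le O(\log n)\cdot\mu\left(\sqrt{|A|/\xi_s}+1/\xi_s\right)+n^{-2}.
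$$
\end{Lemma}
\begin{Proof}
For a uniformly random $s$-set $X$, the sum equals $\E[g(X)(|A|\xi_s-|A\setminus X|)]/\xi_s$. Bernstein's inequality also holds for sampling without replacement, by \cite[Theorem 4]{hoeffding}. So, outside an event of probability at most $n^{-4}$, we have $|A|\xi_s-|A\setminus X|\le O(\log n)(\sqrt{|A|\xi_s}+1)$. The exceptional event contributes at most $n^{-2}$, because $|A|\le n$ and $1/\xi_s\le n$.
\end{Proof}

\begin{Theorem}
\label{thm_levels}
Fix $j\ge4$. Every regular $(j,k)$ game on $n$ players has spread $\tilde O(n^{1-1/(j-2)})$. There are regular $(j,2)$ games on $n$ players with spread $\Omega(n^{1-1/(j-2)})$.
\end{Theorem}
\begin{Proof}
By Lemmas~\ref{lemma_reduction} and~\ref{lemma_history}, it suffices for the upper bound to estimate $\sum_iV_i$, where each player $i$ has her own good history $h^i$ of length $m_i$. Define $V_i^l$ like $V_i$, but with $h^i(s)$ replaced by the least point of its cell of level $l$. Put $V_i^{-1}=0$, and choose $L$ with $n^{1/d}\le2^L<2n^{1/d}$. Lemma~\ref{lemma_osc}(b) for $F$ and $F_i$ gives
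$$
\sum_i|V_i-V_i^L|=\tilde O(n2^{-L})=\tilde O(n^{1-1/d}).
$$

Fix $0\le l\le L$. For a cell $Q$ of level $l$, let $A_{s,Q}=\{i:m_i>s,\ h^i(s)\in Q\}$. For $l\ge1$ let $\hat Q\supseteq Q$ be the cell of level $l-1$, and put $g^Q=g_{Q^-}-g_{\hat Q^-}$. For $l=0$ put $g^Q=g_{Q^-}$. In both cases $0\le g^Q\le1$. Its mean $\mu_{s,Q}$ over the $s$-sets satisfies
$$
\sum_Q\mu_{s,Q}=\tilde O(2^{l(d-1)})\qquad\text{and}\qquad\sum_{s,Q}\frac{|A_{s,Q}|\,\mu_{s,Q}}s=\tilde O(n2^{-l}).
$$
For $l\ge1$ this follows from $\mu_{s,Q}\le\osc_F(s,\hat Q)$ and Lemma~\ref{lemma_osc}. For $l=0$ it holds because there are only $\tilde O(1)$ cells.

Apply Lemma~\ref{lemma_slice} to $g^Q$ and each non-empty set $A_{s,Q}$. There are at most $n$ such sets for each $s$, so
$$
\sum_i(V_i^l-V_i^{l-1})\le O(\log n)\sum_{s,Q}\frac{\mu_{s,Q}}s\left(\sqrt{\frac{|A_{s,Q}|}{\xi_s}}+\frac1{\xi_s}\right)+O(1).
$$
Since $\sum_s1/(s\xi_s)=O(\log n)$, we have $\sum_{s,Q}\mu_{s,Q}/(s\xi_s)=\tilde O(2^{l(d-1)})$. By the Cauchy-Schwarz inequality, the right-hand side above is therefore
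$$
\tilde O\left(\sqrt{n2^{-l}\cdot2^{l(d-1)}}+2^{l(d-1)}\right)=\tilde O(n^{1-1/d}),
$$
where we used $d\ge2$ and $l\le L$. Summing over the $O(\log n)$ levels proves the upper bound.

For the lower bound let $B=\lfloor\varepsilon n^{1/d}\rfloor$, where $\varepsilon=\varepsilon(j)\in(0,1)$ is small, and let $\gamma=1/(4j^2B)$. Select $B^d$ players and give them distinct labels $(w^i_3,\dots,w^i_j)\in\{0,\dots,B-1\}^d$. Put $w_2^i=-\sum_{c\ge3}w_c^i$ and
$$
\theta_c^i=\frac{j+1-c}j+\gamma w_c^i\qquad(2\le c\le j).
$$
Note that $|\gamma w^i_c|\le1/(4j)$. All vectors $w^i$ have coordinate sum $0$. So for selected players $i'\ne i$ there is a $c$ with $\theta_c^{i'}\ge\theta_c^i+\gamma$. \emph{Clause $i$} requires that $a_i\ge2$ and that, for each $c\ge2$, at least $\theta_c^in$ votes are at least $c$. The proposal is accepted iff some clause holds. This game is monotonic and non-constant.

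Fix a selected player $i$. Let the votes be independent with $\Pr[a_l\ge c]=\theta_c^i+2\gamma/3$. These numbers lie in $(0,1)$ and decrease with $c$. Use independent uniform calling times in $[0,1]$. Consider the event that the following holds for all $c\ge2$: among the players other than $i$, at least $\theta_c^in$ announce a vote $\ge c$ by time $1-\gamma/3$, and fewer than $(\theta_c^i+\gamma)n-1$ do so in total. In each of these conditions, the mean is separated from the threshold by at least $\gamma n/3-1$. As $d\ge2$, we have $\gamma^2n\ge1/(16j^4\varepsilon^2)$. So for small $\varepsilon$ the event has probability at least $\frac12$, by Chebyshev's inequality.

On this event no clause other than $i$ is ever satisfied. Hence $i$ is the pivot if she is called after time $1-\gamma/3$ and $a_i\ge2$. This happens independently with probability at least $\gamma/6$. The spread is thus at least $B^d\gamma/12=\Omega(n^{1-1/d})$.
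\end{Proof}

\section{Games that need not be monotonic}
\label{sec_arbitrary}

The measure of \cite{kurz} is defined for all games. Without regularity the exponent is larger for every $j$.

\begin{Theorem}
\label{thm_arbitrary}
Fix $j\ge2$. Every non-constant $(j,k)$ game on $n\ge2$ players has spread $O((n\log n)^{1-1/j})$. There are $(j,2)$ games on $n$ players with spread $\Omega(n^{1-1/j})$.
\end{Theorem}
\begin{Proof}
We may assume that $n$ is large. For a partial vote vector, consider the number of outcomes in $\operatorname{im}(v)$ that are no longer possible, divided by $|\operatorname{im}(v)|-1$. Fix a player $i$. For $c\in J\cup\{*\}$ and $h\in\mathbb Z_{\ge0}^j$, let $G_c(h)$ be the mean of this quantity over the partial vectors in which $i$ has announced $c$ and the announced votes of the others have type $h$. Here $*$ means that $i$ has not voted yet. Put $G_c(h)=1$ if the entries of $h$ sum to $n$ or more. Then $G_c$ is non-decreasing with values in $[0,1]$.

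For $\nu\in\mathbb Z_{\ge0}^j$ put $I_c(\nu)=\int_0^1\E\,G_c(h(t))\,dt$, where the $h_r(t)$ are independent and binomially distributed with parameters $\nu_r$ and $t$. Let $e_r$ be the $r$th unit vector. Conditioning on the vote and the uniform calling time of $i$ gives
$$
\varphi_i^\tau(v)=\sum_{c\,:\,n_c>0}\frac{n_c}n\,(I_c-I_*)(\tau-e_c).
$$
Let $D(t)=\E[G_c(h(t)+e_r)-G_c(h(t))]\ge0$. Then $I_c(\nu+e_r)-I_c(\nu)=\int_0^1tD(t)\,dt$. The integrand of $I_c(\nu+e_r)$ has values in $[0,1]$ and derivative at least $(\nu_r+1)D(t)$. Hence
$$
0\le I_c(\nu+e_r)-I_c(\nu)\le\frac1{\nu_r+1}.
$$
In particular, replacing $\tau-e_c$ by $\tau$ in the formula for $\varphi_i^\tau(v)$ changes it by at most $j/n$. Write $H(r)=\sum_{x=1}^r1/x$, and note that $|n_r-n_r'|/n\le|H(n_r)-H(n_r')|$. We obtain
\begin{equation}
\label{eq_lipschitz}
|\varphi_i^\tau(v)-\varphi_i^{\tau'}(v)|\le3\sum_{r\in J}|H(n_r)-H(n'_r)|+\frac{2j}n.
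\end{equation}

Let $\delta=(n\log n)^{1-1/j}/n$. Classify the types by the position of a largest entry and by the numbers $\lfloor H(n_r)/\delta\rfloor$ for the other $j-1$ entries. Within a class, the largest entries are at least $n/j$ and differ by at most $j\delta n$. So the right-hand side of (\ref{eq_lipschitz}) is $O(\delta)$ within a class. Choose one type from each class, and recall that its influences sum to $1$. This gives
$$
\Lambda(v)=O\left((\log n/\delta)^{j-1}+n\delta\right)=O\left((n\log n)^{1-1/j}\right).
$$

For the lower bound let $B=\lfloor\varepsilon n^{1/j}\rfloor$, where $\varepsilon=\varepsilon(j)\in(0,1)$ is small, and let $\gamma=1/(16jB)$. Cut $[\frac1{2j},\frac1j)^{j-1}$ into $B^{j-1}$ half-open cubes $Q$ of side length $8\gamma$. Assign to them disjoint groups $A_Q$ of $B$ players each. Accept iff $(n_1,\dots,n_{j-1})/n$ lies in some cube $Q$ and an odd number of members of $A_Q$ vote $1$.

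Fix $Q$. Let the votes be independent, with the probabilities of $1,\dots,j-1$ given by the center of $Q$. Use independent uniform calling times in $[0,1]$, and consider the following events.
\begin{itemize}
\item The vector $(n_1,\dots,n_{j-1})/n$ is within $\gamma$ of the center of $Q$ in each coordinate.
\item At most $2\gamma n$ players are called after time $1-\gamma$.
\item Some member of $A_Q$ is called after time $1-\gamma$.
\end{itemize}
The third event has probability at least $\eta=1-e^{-1/(16j)}$. Since $\gamma^2n\ge(16j\varepsilon)^{-2}$, Chebyshev's inequality shows that the first two hold together with probability at least $1-\eta/2$ if $\varepsilon$ is small.

If all three occur, then from time $1-\gamma$ on, every completion of the announced votes belongs to $Q$. So the last member of $A_Q$ to be called is the pivot. Each of the $B^{j-1}$ groups thus has influence at least $\eta/2$ under some distribution.
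\end{Proof}

\section{Conclusion}
\label{sec_conclusion}

We have determined how far the distribution-free roll-call interpretation of the Shapley-Shubik index can be extended. For regular games with abstention it survives up to a factor of order $n^{1/3}$, and no smaller order is possible. For regular games with $j=2,3,4,5,6,\dots$ input levels, the exponents of the largest spread are $0,\frac13,\frac12,\frac23,\frac34,\dots$. For yes/no votes without monotonicity the exponent is $\frac12$.

The output-roughness in Theorems~\ref{thm_main} and~\ref{thm_levels} is used only in Lemma~\ref{lemma_reduction}, to express the influence by the two ends of the range of possible outcomes. So the same upper bounds hold for all surjective monotonic games if influence is defined by these ends, as in \cite{freixas}.

Three questions remain open. We have not determined the logarithmic factors in Theorems~\ref{thm_levels} and~\ref{thm_arbitrary}. For monotonic games that are not output-rough, our only upper bound for the measure of \cite{kurz} is that of Theorem~\ref{thm_arbitrary}. Finally, the rule in Lemma~\ref{lemma_construction} is built from several clauses, and we do not know the largest spread of a weighted game with abstention.

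\end{document}
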